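# Past-future temporal programs over finite traces: the cost and the limit of loop formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabalar, Diéguez, Laferrière and Schaub characterised the temporal stable models of past-present programs by $\mathrm{LTL}_f$ formulas. We determine what becomes of this result when rule heads may combine future operators by conjunction, disjunction and negation. Loop formulas still exist, with no auxiliary atoms and $2^{O(n)}$ distinct subformulas for a program of length $n$. Any one of *always*, *until* and *release* in heads can force $2^{\Omega(n)}$ temporal subformulas. This bound is unconditional, and holds even for tight programs and with auxiliary atoms. *Eventually* has the same effect in general, but not on tight programs. Depending on the head operators, the existence of a stable model is PSpace-, NExpTime- or ExpSpace-complete. Finally, one future operator in a body, or one past operator in a head, can make the stable models undefinable in $\mathrm{LTL}_f$ without auxiliary atoms.

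## 1 Introduction

Loop formulas [19,14] express the stable models of a logic program in classical logic. Cabalar et al. [7] carried them over to Temporal Equilibrium Logic over finite traces ($\mathrm{TEL}_f$). For *past-present* programs, whose bodies are past formulas and whose heads are disjunctions of atoms, they obtain an equivalent formula of $\mathrm{LTL}_f$ [9] with past operators. For tight programs, the completion is enough. In general there may be exponentially many loop formulas, but they all share a linear number of temporal subformulas. Stability thus adds little to what has to be remembered from one time point to the next.

Their fragment was motivated by Gabbay's rules [15], in which a condition on the past triggers a requirement on the *future*. Such *past-future* rules were considered in the design of the solver *telingo*. Theorem 5 of [8] states, without a size bound, that they can be converted into present-centered programs. It is therefore natural to ask how much of [7] survives for them.

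Some positive answers are known. Splittable programs, which allow *next* in heads, have loop formulas [1]. Eiter and Soldà [11] encode in LTL, at polynomial cost, a class of tight non-disjunctive programs with eager variants of the operators. On the negative side, Lifschitz and Razborov [18] showed that propositional translations have superpolynomial length, provided that $\mathrm{P}\not\subseteq\mathrm{NC}^1/\mathrm{poly}$ and no new atoms are used. Over infinite traces, unrestricted TEL is ExpSpace-complete [6,4] and cannot be expressed in LTL [5]. Bozzelli and Pearce [4] also classify fragments by their operators, but do not distinguish heads from bodies. For instance, their ExpSpace-hardness proof for $\Diamond$ and $\Box$ places future operators in antecedents.

We settle the question for every set $O$ of future operators allowed in heads. Every past-future program has loop formulas over its own alphabet. The table gives the worst-case number of distinct temporal subformulas needed for a program of length $n$, and the class for which the existence of a stable model is complete.

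| Head operators | Subformulas, tight | Subformulas, general | Existence, tight | Existence, general |
|---|---|---|---|---|
| $O\subseteq\{\bigcirc,\widehat\bigcirc\}$ | $O(n^2)$ | $O(n^2)$ | PSpace | PSpace |
| $\Diamond\in O\subseteq\{\bigcirc,\widehat\bigcirc,\Diamond\}$ | $O(n^4)$ | $2^{\Theta(n)}$ | PSpace | NExpTime |
| $\Box\in O\subseteq\{\bigcirc,\widehat\bigcirc,\Diamond,\Box\}$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | NExpTime | NExpTime |
| $\mathsf U\in O$ or $\mathsf R\in O$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | ExpSpace | ExpSpace |

The upper bounds use no auxiliary atoms. The lower bounds on formulas allow any number of them, and each needs just one rule with a temporal head. That head is a disjunction of conjunctions, without negation or nested temporal operators. For programs of length $O(m)$ with $m$ temporal subformulas in their heads, and with auxiliary atoms, we obtain the asymptotically exact worst case $(1+o(1))\binom{m}{\lceil m/2\rceil}$. It also follows that the conversion in [8] cannot be polynomial.

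Several ideas are borrowed. Comparing bit vectors at two distant time points is familiar from succinctness proofs for temporal logics [13,17]. We also use fooling sets [2] and saturation [10]. Lemma 2 is inspired by the translation of reset cascades into LTL in [3].

Section 2 introduces the programs and Section 3 their loop formulas. Section 4 gives the lower bounds, and Section 5 the complexity results. Section 6 shows that no further standard operator can be admitted in heads or bodies, and Section 7 concludes. Proofs are in the appendix.

## 2 Past-future temporal programs over finite traces

Formulas are built from atoms, $\top$ and $\bot$ with $\neg,\wedge,\vee$ and the following operators:

- *future*: next $\bigcirc$, weak next $\widehat\bigcirc$, until $\mathsf U$, release $\mathsf R$, $\Diamond\varphi=\top\,\mathsf U\,\varphi$ and $\Box\varphi=\bot\,\mathsf R\,\varphi$;
- *past*: their mirror images $\bullet,\widehat\bullet,\mathsf S,\mathsf T,\blacklozenge,\blacksquare$.

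We write $\mathbf I$ for $\neg{\bullet}\top$. A *past formula* has no future operator, and a *future formula* has no past operator.

A *trace* $\mathbf T=(T_k)_{k\in[0..\lambda)}$ is a nonempty finite sequence of sets of atoms. An *HT-trace* is a pair $\mathbf M=\langle\mathbf H,\mathbf T\rangle$ with $\mathbf H\le\mathbf T$, that is, $H_k\subseteq T_k$ for all $k$. An atom holds in $\mathbf M$ at $k$ if it belongs to $H_k$, and $\neg\varphi$ holds if $\langle\mathbf T,\mathbf T\rangle,k\not\models\varphi$. The other connectives have their usual $\mathrm{LTL}_f$ clauses. Satisfaction in $\langle\mathbf T,\mathbf T\rangle$ is $\mathrm{LTL}_f$ satisfaction, written $\mathbf T,k\models\varphi$. In that logic we also use $\to$ and $\leftrightarrow$ as abbreviations. Satisfaction is *monotone*: it is preserved when $\mathbf H$ grows and $\mathbf T$ is fixed.

A *rule* $r$ has the form $H(r)\leftarrow B(r)$, for formulas $H(r)$ and $B(r)$, and applies at every time point. $\mathbf M$ *violates* $r$ at $k$ if it satisfies $B(r)$ but not $H(r)$ there. A *constraint* is a rule with head $\bot$. A *final constraint* requires $\mathbf T$ to satisfy a given past formula at its last point. A *program* is a finite set of rules and final constraints, and its alphabet $\mathcal A$ consists of its atoms.

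$\langle\mathbf H,\mathbf T\rangle$ is a *model* of a program $P$ if the final constraints hold and neither $\langle\mathbf H,\mathbf T\rangle$ nor $\langle\mathbf T,\mathbf T\rangle$ violates a rule. If $\langle\mathbf T,\mathbf T\rangle$ is a model, then $\mathbf T$ is an *$\mathrm{LTL}_f$-model* of $P$. It is a *temporal stable model* (TS-model) if, in addition, no $\langle\mathbf H,\mathbf T\rangle$ with $\mathbf H<\mathbf T$ is a model.

**Definition 1 (Past-future program).** A program is *past-future* if its bodies are past formulas and its heads are future formulas. It belongs to $\mathit{PF}(O)$ if all temporal operators in its heads are in $O$.

The programs of [7] lie in $\mathit{PF}(\emptyset)$: add $\mathbf I$ to the body of each initial rule and $\neg\mathbf I$ to that of each dynamic rule. As an example, the program $P_1\in\mathit{PF}(\{\Diamond\})$ asks for requests to be acknowledged:
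$$\mathit{req}\vee\mathit{wait}\leftarrow\top,\qquad \Diamond\mathit{ack}\leftarrow\mathit{req}.$$

**Definition 2 (Capturing and defining).** An $\mathrm{LTL}_f$ formula $\varphi$ over $\mathcal A'\supseteq\mathcal A$ *captures* $P$ if the restrictions to $\mathcal A$ of its models are exactly the TS-models of $P$. It *defines* $P$ if, moreover, $\mathcal A'=\mathcal A$.

The *size* of $\varphi$ is the number of its distinct subformulas, and $\tau(\varphi)$ counts those whose main operator is temporal. A lower bound on $\tau(\varphi)$ is thus also one on size and on length. Throughout, $n$ is the length of $P$ in symbols.

## 3 Temporal loop formulas for future heads

With each formula $\theta$ whose main operator is temporal we associate a *shift* $\theta^+$ and formulas $\alpha_\theta,\beta_\theta$:

| $\theta$ | $\theta^+$ | $\alpha_\theta$ | $\beta_\theta$ |
|---|---|---|---|
| $\bigcirc\psi$ or $\widehat\bigcirc\psi$ | $\theta$ | $\bot$ | $\psi$ |
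| $\varphi\,\mathsf U\,\psi$ | $\bigcirc\theta$ | $\varphi$ | $\psi$ |
| $\varphi\,\mathsf R\,\psi$ | $\widehat\bigcirc\theta$ | $\psi$ | $\varphi\wedge\psi$ |

For these future operators and $0<k<\lambda$,
$$\mathbf M,k-1\models\theta^+\quad\text{iff}\quad\mathbf M,k\models\beta_\theta\vee(\alpha_\theta\wedge\theta^+).\tag{1}$$
Past operators are treated symmetrically.

The *unfolding* of a formula is obtained by recursively replacing each $\theta$ with a binary temporal operator by the equivalent $\beta_\theta\vee(\alpha_\theta\wedge\theta^+)$, without entering negations or shifts. It is an $\wedge,\vee$-combination of constants, atoms, negations and shifts. The atoms among these leaves are the *present atoms* of the formula. Extending the transformation of [7], we obtain $S_L(\varphi)$ from the unfolding of $\varphi$ by replacing the leaves that belong to $L\subseteq\mathcal A$ by $\bot$.

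Let $\mathbf M^{i,L}=\langle\mathbf H,\mathbf T\rangle$, where $\mathbf H$ is $\mathbf T$ with $L$ removed from state $i$. If $\varphi$ is a past or a future formula, its shifts at $i$ do not depend on $H_i$. Hence
$$\mathbf M^{i,L},i\models\varphi\quad\text{iff}\quad\mathbf T,i\models S_L(\varphi).\tag{2}$$

For the rest of this section, $P$ is past-future. Its *dependency graph* has an edge $(a,b)$ whenever $a$ is a present atom of the head of a rule and $b$ is one of its body. Unlike [7], we use a single graph for all time points. A *loop* is a nonempty set of atoms inducing a strongly connected subgraph, singletons included. $P$ is *tight* if the graph has no cycle.

**Lemma 1.** An $\mathrm{LTL}_f$-model $\mathbf T$ of $P$ is a TS-model iff, for every $i$ and every loop $L$ that meets $T_i$, $\mathbf M^{i,L}$ violates some rule at some $k\le i$.

In a past-present program, the violation can only occur at $i$. With future heads it can occur arbitrarily far back, and we must follow the effect of the deletion to that point.

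Let $\theta_1,\dots,\theta_m$ be the temporal subformulas that occur in heads outside negations, with subformulas listed first. Write $\alpha_t,\beta_t$ for $\alpha_{\theta_t},\beta_{\theta_t}$. Given a tuple $c$ of $m$ formulas, let $\varphi[c]$ be the unfolding of $\varphi$ with $c_t$ in place of the shift contributed by $\theta_t$. We identify $0,1$ with $\bot,\top$ and put
$$N_t[c]=\beta_t[c]\vee(\alpha_t[c]\wedge c_t),\qquad V[c]=\bigvee_r\big(B(r)\wedge\neg(H(r)[c])\big).$$
Note that $\alpha_t[c]$ and $\beta_t[c]$ involve only $c_1,\dots,c_{t-1}$.

For a fixed $\mathbf T$, define monotone maps $\delta_k$ on $\{0,1\}^m$ by $\delta_k(v)_t=1$ iff $\mathbf T,k\models N_t[v]$. Define also
$$Z_{-1}=\emptyset,\qquad Z_k=\{v\in\{0,1\}^m\mid \mathbf T,k\models V[v]\ \text{ or }\ \delta_k(v)\in Z_{k-1}\}.$$
By induction, each $Z_k$ is downward closed.

Let $v^{i,L}_k$ list the values of $\theta_1^+,\dots,\theta_m^+$ in $\mathbf M^{i,L}$ at $k$. The states before $i$ are unchanged, so (1) gives $v^{i,L}_{k-1}=\delta_k(v^{i,L}_k)$ for $0<k<i$. Consequently, for $j<i$,
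$$\mathbf M^{i,L}\text{ violates a rule at some }k\le j\quad\text{iff}\quad v_j^{i,L}\in Z_j.\tag{3}$$

**Lemma 2.** There are formulas $\zeta^v$ over $\mathcal A$, for $v\in\{0,1\}^m$, such that $\mathbf T,k\models\zeta^v$ iff $v\in Z_k$. Together they have $O(9^mn)$ subformulas.

**Definition 3 (Loop formulas).** Let $N_t^L=S_L(\beta_t)\vee(S_L(\alpha_t)\wedge\theta_t^+)$. The *external support* of $L$ is
$$\mathit{ES}(L)=\bigvee_r\big(S_L(B(r))\wedge\neg S_L(H(r))\big)\ \vee\bigvee_{v\in\{0,1\}^m}\Big({\bullet}\zeta^v\wedge\bigwedge_t(N_t^L\leftrightarrow v_t)\Big),$$
and $\mathit{LF}(P)=\Box\bigwedge_{L\text{ loop}}\big(\bigvee_{a\in L}a\to\mathit{ES}(L)\big)$.

**Theorem 1.** Every past-future program $P$ is defined by the conjunction of $P$, read in $\mathrm{LTL}_f$, and $\mathit{LF}(P)$. This formula has size $2^{O(n)}$.

For instance, on the $\mathrm{LTL}_f$-models of $P_1$, the formula $\mathit{ES}(\{\mathit{ack}\})$ amounts to
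$$\neg{\bigcirc}\Diamond\mathit{ack}\wedge\big(\mathit{req}\vee{\bullet}(\neg\mathit{ack}\ \mathsf S\ (\mathit{req}\wedge\neg\mathit{ack}))\big).$$
An acknowledgement is supported when it is the only one that answers some request.

The construction can be improved in three situations. Let $D(m)$ be the number of downward closed subsets of $\{0,1\}^m$. Kleitman [16] proved that $\log_2D(m)=(1+o(1))\binom{m}{\lceil m/2\rceil}$.

**Theorem 2.**

1. Every $P\in\mathit{PF}(\{\bigcirc,\widehat\bigcirc\})$ is defined by a formula $\varphi$ with $\tau(\varphi)=O(n^2)$.
2. Every $P\in\mathit{PF}(\{\bigcirc,\widehat\bigcirc,\Diamond\})$ with $\ell\ge1$ loops is defined by a formula of size $O(\ell n^3)$. If $P$ is tight, this formula has size $O(n^4)$ and is computable in polynomial time.
3. Every past-future program is captured by a formula $\varphi$ with $\tau(\varphi)\le\log_2D(m)+O(n)$.

Items 1 and 3 bound only the temporal subformulas, and the Boolean part may be much larger.

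## 4 Lower bounds

The *choice* $a_1\mid\dots\mid a_h$ abbreviates the rule $a_1\vee\dots\vee a_h\leftarrow\top$ together with the constraints $\bot\leftarrow a_s\wedge a_t$ for $s\ne t$. In any model, $\mathbf H$ and $\mathbf T$ agree on these atoms. Both programs below contain the choices $x_t\mid\bar x_t$ for $t\in[1..m]$, where $m\ge1$. The *key* of time point $k$ is $K_k=\{t\mid x_t\in T_k\}$.

**Definition 4 (Memory program).** For $\odot\in\{\Box,\mathsf U,\mathsf R\}$, the program $\mathit{Mem}_m^\odot$ consists of these choices and
$$\mathit{write}\mid\mathit{read}\mid\mathit{clear}\mid\mathit{idle},\qquad p\leftarrow\neg\mathit{read},\qquad\bot\leftarrow\neg p,$$
$$\bigvee_{t=1}^m(x_t\wedge\gamma_t)\leftarrow\mathit{write},\tag{4}$$
where $\gamma_t$ is, respectively, $\Box(p\vee\bar x_t)$, $\ (p\vee\bar x_t)\,\mathsf U\,\mathit{clear}$, or $\mathit{clear}\,\mathsf R\,(p\vee\bar x_t)$.

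This program has length $O(m)$. It is tight, since all edges end in $\mathit{write}$ and none starts there. We call a time point a write, a read, and so on, after the atom chosen at it.

**Lemma 3.** A trace is a TS-model of $\mathit{Mem}_m^\odot$ iff

1. every state contains $p$ and exactly one atom of each choice;
2. every write has a nonempty key and, if $\odot=\mathsf U$, is followed at some later point by a clear;
3. for every read $i$ there is a write $k<i$ with $K_k\subseteq K_i$ such that, if $\odot\ne\Box$, no clear lies between $k$ and $i$.

For example, take $\mathit{Mem}^\Box_2$. A write with key $\{1\}$ followed by a read with key $\{1,2\}$ is a TS-model. If the read has key $\{2\}$ instead, it contains $\bar x_1$, and nothing supports $p$ there.

By Theorem 2, a hard example for $\Diamond$ needs many loops. We obtain them by saturation.

**Definition 5 (Covering program).** $\mathit{Cov}_m$ consists of the choices $x_t\mid\bar x_t$ and $\mathit{write}\mid\mathit{idle}$, a final constraint requiring $s$, the rules
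$$s\leftarrow q_t\wedge\bar q_t,\qquad q_t\leftarrow s,\qquad\bar q_t\leftarrow s,\qquad\bot\leftarrow{\bullet}(q_t\vee\bar q_t)$$
for $t\in[1..m]$, and
$$\bigvee_{t=1}^m\big((x_t\wedge\Diamond q_t)\vee(\bar x_t\wedge\Diamond\bar q_t)\big)\leftarrow\mathit{write}.\tag{5}$$

Its length is again $O(m)$. Let $Q=\{s,q_1,\bar q_1,\dots,q_m,\bar q_m\}$.

**Lemma 4.** A trace is a TS-model of $\mathit{Cov}_m$ iff

1. every state contains exactly one atom of each choice;
2. the last state includes $Q$, and no other state meets $Q$;
3. every subset of $[1..m]$ is the key of some write.

**Theorem 3.** If $\varphi$ captures $\mathit{Mem}_m^\odot$, then $\tau(\varphi)\ge\binom{m}{\lceil m/2\rceil}$. If $\varphi$ captures $\mathit{Cov}_m$, then $\tau(\varphi)\ge2^m$.

By Theorem 2(3), the first bound is optimal up to a factor $1+o(1)$. It rules out any polynomial completion for tight programs with $\Box$, $\mathsf U$ or $\mathsf R$ in heads. The second bound is of a different kind. Each loop of $\mathit{Cov}_m$ has a small loop formula, but their conjunction has no small representation in $\mathrm{LTL}_f$, even with new atoms.

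**Corollary 1.** Let $P'\in\mathit{PF}(\{\bigcirc,\widehat\bigcirc\})$ be a program whose TS-models, after auxiliary atoms are deleted, are those of $\mathit{Mem}_m^\odot$ or those of $\mathit{Cov}_m$. Then $P'$ has length $2^{\Omega(m)}$.

This follows from Theorems 2(1) and 3. It applies to past-present programs. It also applies to the present-centered programs of [8], since a final rule $H\leftarrow B$ can be written ${\bigcirc}\top\vee H\leftarrow B$. As in Definition 2, one translation must serve all trace lengths.

## 5 Existence of temporal stable models

Theorem 3 does not distinguish $\Box$ from $\mathsf U$ and $\mathsf R$. They differ in that the memory built with $\Box$ cannot be cleared. The next lemma shows that nesting the unary operators does not overcome this limitation.

**Lemma 5.** If $P\in\mathit{PF}(\{\bigcirc,\widehat\bigcirc,\Diamond,\Box\})$ has a TS-model, then it has one of length $2^{n^{O(1)}}$.

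**Theorem 4.** Deciding whether a program in $\mathit{PF}(O)$ has a TS-model is

1. PSpace-complete if $O\subseteq\{\bigcirc,\widehat\bigcirc\}$;
2. NExpTime-complete if $O$ contains $\Diamond$ or $\Box$, but neither $\mathsf U$ nor $\mathsf R$;
3. ExpSpace-complete if $O$ contains $\mathsf U$ or $\mathsf R$.

For tight programs the same holds, except that the problem is PSpace-complete for all $O\subseteq\{\bigcirc,\widehat\bigcirc,\Diamond\}$.

## 6 Future bodies and past heads

It remains to consider operators that make the past depend on the future. Let $P_2$ be the past-present program
$$e\leftarrow\mathbf I,\quad p\leftarrow e,\quad p\leftarrow{\bullet}{\bullet}p,\quad f\vee g\leftarrow\top,\quad q\leftarrow p\wedge f,\quad q\leftarrow{\bullet}q,\quad p\leftarrow q.$$

**Theorem 5.** No $\mathrm{LTL}_f$ formula defines $P_2\cup\{r\}$, where $r$ is any one of
$$q\leftarrow{\bigcirc}q,\qquad q\leftarrow g\wedge\widehat\bigcirc q,\qquad q\leftarrow\Diamond q,\qquad q\leftarrow\Box(g\vee q),$$
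$${\bullet}q\leftarrow q\wedge\neg\mathbf I,\qquad\widehat\bullet q\leftarrow q,\qquad\blacklozenge(e\wedge q)\leftarrow q,\qquad\blacksquare q\leftarrow q.$$

Since $\Diamond,\Box,\blacklozenge,\blacksquare$ are instances of $\mathsf U,\mathsf R,\mathsf S,\mathsf T$, this covers all twelve operators. Undefinability as such is known for general TEL formulas [5]. The point here is that one occurrence of any operator excluded by Definition 1 already causes it on finite traces.

## 7 Conclusion

The characterisation in [7] extends to all past-future programs. It does not extend to any class obtained by admitting a further standard operator in heads or bodies. Its economy is lost earlier: a polynomial number of temporal subformulas suffices exactly when heads use only the two next operators, to which *eventually* may be added for tight programs.

Our lower bounds use conjunctions inside disjunctive heads, and we have not classified narrower head shapes. Our upper bounds count distinct subformulas, and we make no claim about the optimal length of the formulas when written as trees.

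## A Proofs

**Proof of Lemma 1.** First, $\mathbf M^{i,L}$ violates no rule at any $k>i$. Indeed, if it satisfies a body there, so does $\mathbf T$. Then $\mathbf T$ satisfies the head, whose value at $k$ does not depend on $H_i$. Final constraints depend only on $\mathbf T$. So if $\mathbf T$ is stable and $L$ meets $T_i$, there must be a violation at some $k\le i$.

Conversely, let $\mathbf M=\langle\mathbf H,\mathbf T\rangle$ be a model with $\mathbf H<\mathbf T$. Take the least $i$ with $\Delta=T_i\setminus H_i\ne\emptyset$. In the subgraph induced by $\Delta$, choose a strongly connected component $L$ with no edge to $\Delta\setminus L$. By monotonicity, $\mathbf M^{i,L}$ satisfies every formula that $\mathbf M$ satisfies. Suppose that $\mathbf M^{i,L},k\models B(r)$ with $k\le i$. We show that $\mathbf M^{i,L},k\models H(r)$.

- If $k<i$, the two HT-traces agree up to $k$. So $\mathbf M$ satisfies $B(r)$, and hence $H(r)$.
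- If $k=i$ and $H(r)$ has no present atom in $L$, note that $\mathbf T$ satisfies $B(r)$ and hence $H(r)$. Now apply (2).
- If $k=i$ and $H(r)$ has a present atom in $L$, then $B(r)$ has none in $\Delta\setminus L$. All leaves of its unfolding therefore have the same value in $\mathbf M$ and $\mathbf M^{i,L}$. So $\mathbf M$ satisfies $B(r)$, and hence $H(r)$. ∎

**Proof of Lemma 2.** A *mode* is a word $\sigma\in\{0,1,*\}^m$. Its *rank* is $\sum_{t:\sigma_t=*}2^{m-t}$. Define a tuple $c^\sigma$ of formulas by induction on $t$:
$$c_t^\sigma=\begin{cases}\sigma_t&\text{if }\sigma_t\in\{0,1\},\\ {\bigcirc}\big(\alpha_t[c^\sigma]\ \mathsf U\ \beta_t[c^\sigma]\big)&\text{if }\sigma_t=*.\end{cases}$$
Let $\mathit{val}_k(\sigma)\in\{0,1\}^m$ list their values in $\mathbf T$ at $k$.

*Claim.* Let $k>0$ and $w=\delta_k(\mathit{val}_k(\sigma))$. Then $w=\mathit{val}_{k-1}(\rho)$, where $\rho$ is $\sigma$ or a mode of higher rank.

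Suppose that $w\ne\mathit{val}_{k-1}(\sigma)$, and let $t$ be the first coordinate where they differ. By (1), they agree on all starred coordinates. So $\sigma_t$ is a constant, and $w_t\ne\sigma_t=\mathit{val}_k(\sigma)_t$.

By the definition of $N_t$, this leaves two possibilities at $k$. Either $\beta_t[c^\sigma]$ is true and $w_t=1$, or both $\alpha_t[c^\sigma]$ and $\beta_t[c^\sigma]$ are false and $w_t=0$. In both cases, $\alpha_t[c^\sigma]\,\mathsf U\,\beta_t[c^\sigma]$ has value $w_t$ at $k$. Thus
$$\rho=(\sigma_1,\dots,\sigma_{t-1},*,w_{t+1},\dots,w_m)$$
satisfies $\mathit{val}_{k-1}(\rho)=w$. Its rank is higher because $2^{m-t}>\sum_{s>t}2^{m-s}$. This proves the claim.

Let $\mathit{Step}(\sigma,\rho)=\bigwedge_t({\bullet}c_t^\rho\leftrightarrow N_t[c^\sigma])$. At $k>0$, it says that $\mathit{val}_{k-1}(\rho)=\delta_k(\mathit{val}_k(\sigma))$. By downward induction on rank, define
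$$\zeta^\sigma=\mathit{Step}(\sigma,\sigma)\ \ \mathsf S\ \ \Big(V[c^\sigma]\vee\bigvee_{\rho\text{ of higher rank}}\big(\mathit{Step}(\sigma,\rho)\wedge{\bullet}\zeta^\rho\big)\Big).$$
Unfolding $\mathsf S$ once shows that $\zeta^\sigma$ is equivalent to $V[c^\sigma]\vee\bigvee_\rho(\mathit{Step}(\sigma,\rho)\wedge{\bullet}\zeta^\rho)$, where $\rho$ now ranges over $\sigma$ and the modes of higher rank. By the claim and induction on $k$, we get $\mathbf T,k\models\zeta^\sigma$ iff $\mathit{val}_k(\sigma)\in Z_k$.

For $v\in\{0,1\}^m$ we have $\mathit{val}_k(v)=v$, as required. Each mode contributes $O(n)$ subformulas, and each pair of modes another $O(m)$. ∎

**Proof of Theorem 1.** By (2), the first part of $\mathit{ES}(L)$ holds at $i$ iff $\mathbf M^{i,L}$ violates a rule at $i$. For $i>0$, (1) and (2) show that the formulas $N_t^L$ evaluate at $i$ to $v_{i-1}^{i,L}$. By (3) and Lemma 2, the second part therefore holds iff there is a violation before $i$. Lemma 1 now gives correctness. The size bound follows from Lemma 2, since $m\le n$ and there are at most $2^n$ loops. ∎

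**Proof of Theorem 2.** For items 1 and 2, let $d$ be the nesting depth of next operators in heads. For a head subformula $\varphi$, put $E_0(\varphi)=S_L(\varphi)$. For $j>0$, let $E_j(\varphi)={\bullet}^j\varphi$ on constants, atoms and negations, let $E_j$ commute with $\wedge$ and $\vee$, and put
$$E_j({\bigcirc}\psi)=E_j(\widehat\bigcirc\psi)=E_{j-1}(\psi),\qquad E_j(\Diamond\psi)=E_j(\psi)\vee E_{j-1}(\Diamond\psi).$$
By induction, for $j\le i$ we have $\mathbf T,i\models E_j(\varphi)$ iff $\mathbf M^{i,L},i-j\models\varphi$. So
$$\mathit{Near}(L)=\bigvee_r\Big(\big(S_L(B(r))\wedge\neg E_0(H(r))\big)\vee\bigvee_{j=1}^d\big({\bullet}^jB(r)\wedge\neg E_j(H(r))\big)\Big)$$
holds at $i$ iff $\mathbf M^{i,L}$ violates a rule within $[i-d..i]$. This formula has size $O(n^2)$. Its temporal subformulas are subformulas of $P$, their shifts, or formulas ${\bullet}^j\psi$ with $j\le d$ and $\psi$ a subformula of $P$. These form a set of size $O(n^2)$ that does not depend on $L$.

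*Item 1.* Outside $[i-d..i]$, heads have the same value in $\mathbf M^{i,L}$ as in $\mathbf T$. If $\mathbf T$ is an $\mathrm{LTL}_f$-model of $P$, no rule is violated there. So $\mathit{Near}(L)$ can replace $\mathit{ES}(L)$.

*Item 2.* Consider the $O(n^2)$ formulas $\kappa={\bullet}^j(\theta_t\wedge\neg{\bigcirc}\theta_t)$, where $\theta_t=\Diamond\psi$ and $j\in[0..d]$. Each holds at one point at most, namely $j$ steps after the last point satisfying $\psi$. Obtain $\varphi^\kappa$ from $\varphi$ by replacing each $a\in L$ outside negations by $a\wedge\neg\kappa$. If $\kappa$ holds at $i$, then $\varphi^\kappa$ has everywhere in $\mathbf T$ the value of $\varphi$ in $\mathbf M^{i,L}$. Replace $\mathit{ES}(L)$ by
$$\mathit{Near}(L)\vee\bigvee_\kappa\Big(\kappa\wedge\blacklozenge\bigvee_r\big(B(r)^\kappa\wedge\neg(H(r)^\kappa)\big)\Big),$$
which has size $O(n^3)$. This is correct at every $i$ where some $\kappa$ holds.

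Suppose that no $\kappa$ holds at $i$. We show by induction that each $\theta_t=\Diamond\psi$ has the same values in $\mathbf M^{i,L}$ and $\mathbf T$. By the induction hypothesis, $\psi$ can change only within $[i-d..i]$. The last point where $\mathbf T$ satisfies $\psi$, if there is one, lies outside this interval and so remains a witness. By monotonicity, no new witness appears. This completes the induction. Heads, too, can then change only within $[i-d..i]$, so $\mathit{Near}(L)$ is correct at $i$.

If $P$ is tight, its loops are the at most $n$ singletons, and the construction takes polynomial time.

*Item 3.* Encode the downward closed sets by $\lceil\log_2D(m)\rceil$ new atoms $y_j$, with $\emptyset$ encoded by all zeros. The set $Z_k$ is a function of $Z_{k-1}$ and the values at $k$ of the subformulas of $P$. Hence a formula $\Box\chi$, with $\chi$ a Boolean combination of these subformulas, the $y_j$ and the ${\bullet}y_j$, forces the $y_j$ to encode $Z_k$ at every $k$. Add it to the formula of Theorem 1, and replace each ${\bullet}\zeta^v$ by the corresponding Boolean combination of the ${\bullet}y_j$. ∎

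**Proof of Lemma 3.** Conditions 1 and 2 describe the $\mathrm{LTL}_f$-models. Let $\mathbf T$ be one. In a model $\langle\mathbf H,\mathbf T\rangle$, only occurrences of $p$ at reads can be missing from $\mathbf H$. Restoring some of them changes no body and preserves heads. So $\mathbf T$ is stable iff $\mathbf M^{i,\{p\}}$ violates (4) for every read $i$.

In that HT-trace, $p\vee\bar x_t$ can fail only at $i$, and does so iff $t\in K_i$. Hence $\gamma_t$ fails at a write $k$ iff $k<i$, $t\in K_i$ and, for $\odot\ne\Box$, no clear lies between $k$ and $i$. Rule (4) is violated at $k$ iff this happens for all $t$ in the nonempty set $K_k$. This is condition 3. ∎

**Proof of Lemma 4.** Conditions 1 and 2 describe the $\mathrm{LTL}_f$-models. Let $\mathbf T$ be one. In a model with $\mathbf H<\mathbf T$, only atoms of $Q$ in the last state are missing. Apart from (5), the rules then say exactly that $H_{\lambda-1}$ omits $s$ and contains at most one of $q_t,\bar q_t$ for each $t$. By monotonicity, it suffices to consider the case where it contains exactly one.

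Such traces $\mathbf H$ correspond bijectively to the sets $K=\{t\mid q_t\notin H_{\lambda-1}\}$. The head of (5) holds at $k$ iff $K_k\ne K$. So $\mathbf T$ is unstable iff some $K$ is not the key of any write. ∎

For a formula $\varphi$ and $0<k<\lambda$, the *interface* of $\mathbf T$ at $k$ consists of one bit for each temporal subformula $\theta$ of $\varphi$. This bit is the value of $\theta^+$ at $k-1$ if the main operator of $\theta$ is a future one, and its value at $k$ otherwise. The following property is standard.

**Lemma 6.** Suppose that the interface of $\mathbf T$ at $k$ equals that of $\mathbf T'$ at $k'$. Then, at every point of $\mathbf T[0..k)\cdot\mathbf T'[k'..\lambda')$, all subformulas of $\varphi$ and their shifts keep their original values.

**Proof of Lemma 6.** We use induction on subformulas, the Boolean cases being immediate. Let the main operator of $\theta$ be a future one. The shift $\theta^+$ has its original value at the last point. Since $\alpha_\theta$ and $\beta_\theta$ keep their values, (1) propagates this backwards through the second part.

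One more step gives $\theta^+$, at $k-1$, its value in $\mathbf T'$ at $k'-1$. By assumption, this is its value in $\mathbf T$ at $k-1$. So the propagation continues through the first part. Finally, $\theta$ is a Boolean combination of $\alpha_\theta,\beta_\theta,\theta^+$. Past operators are symmetric. ∎

**Proof of Theorem 3.** For $\mathit{Mem}_m^\odot$, let $\mathcal K$ be the set of keys of cardinality $\lceil m/2\rceil$. For $F\subseteq\mathcal K$, let $\mathbf X_F$ be an idle state followed by one write for each key in $F$. Let $\mathbf Y_F$ be one read for each key in $F$, followed by a clear. All these states contain $p$.

For $\mathit{Cov}_m$, let $\mathcal K$ be the set of all keys, and define $\mathbf X_F$ in the same way, without $p$. Let $\mathbf Y_F$ be one write for each key in $\mathcal K\setminus F$, followed by an idle state that includes $Q$.

By Lemmas 3 and 4, in both cases $\mathbf X_F\cdot\mathbf Y_G$ is a TS-model iff $G\subseteq F$. For each $F$, fix a model of $\varphi$ whose restriction is $\mathbf X_F\cdot\mathbf Y_F$, and take its interface at the start of $\mathbf Y_F$. If $F$ and $G$ give the same interface, Lemma 6 shows that both $\mathbf X_F\cdot\mathbf Y_G$ and $\mathbf X_G\cdot\mathbf Y_F$ are TS-models. Then $F=G$. Therefore $2^{\tau(\varphi)}\ge2^{|\mathcal K|}$. ∎

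The *type* of a point of $\mathbf T$ is the set of those subformulas of heads, bodies and final constraints, and of their shifts, that hold there. There are at most $4^n$ types. By (1)–(3), whether $\mathbf M^{i,L}$ violates a rule at some $k\le i$ depends only on $L$ and the types on $[0..i]$.

**Proof of Lemma 5.** We delete a segment from any TS-model that is too long.

*Normalisation.* In heads, outside negations, push the next operators inwards through $\wedge$ and $\vee$, and through $\Diamond$ and $\Box$ by
$${\bigcirc}\Diamond\psi\equiv\Diamond{\bigcirc}\psi,\qquad\widehat\bigcirc\Diamond\psi\equiv\widehat\bigcirc\bot\vee\Diamond{\bigcirc}\psi,$$
$$\widehat\bigcirc\Box\psi\equiv\Box\widehat\bigcirc\psi,\qquad{\bigcirc}\Box\psi\equiv{\bigcirc}\top\wedge\Box\widehat\bigcirc\psi.$$
These equivalences hold on all HT-traces. Each $\Diamond$ or $\Box$ is crossed at most $n$ times, so there are $O(n^2)$ leaves, each under at most $n$ next operators. The growth is polynomial. From now on, $n$ and $m$ refer to the normalised program, and $d\in[1..n]$ bounds its nesting depth of next operators.

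Vectors have next-, $\Diamond$- and $\Box$-coordinates, according to the main operator of $\theta_t$. Let $u_k$ list the values of the $\theta_t^+$ in $\mathbf T$ at $k$. We use two facts, both immediate from the semantics.

- (a) We have $v_k^{i,L}\le u_k$ and $v_i^{i,L}=u_i$. If $k<i-d$, then $v_k^{i,L}$ and $u_k$ have the same next-coordinates.
- (b) In any HT-trace, as $k$ decreases, a $\Diamond$-coordinate can change only from 0 to 1, and a $\Box$-coordinate only from 1 to 0.

Let $\mathbf T$ be a shortest TS-model. By (b), there is an interval $[a..b]$ with at least $\lambda/(m+1)$ points on which the $\Diamond$- and $\Box$-coordinates of $u_k$ are constant. We may assume that $b-d\ge a$, since otherwise $\lambda\le(m+1)d$.

*Deletions after $b$.* For $i>b$, the sequence $(v_k^{i,L})_{k\in[a..b-d]}$ is determined by its last vector through the maps $\delta_k$. So there are at most $2^m$ such sequences. Along each, the $\Diamond$- and $\Box$-coordinates change at most $m$ times in total, by (b). The truth value of $v_k^{i,L}\in Z_k$ changes at most once, by (3).

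*Deletions up to $b$.* Let $g$ range over the assignments to the $\Box$-coordinates that lie below those of $u_a$. For $k\in[a..b]$, let $u_k\langle g\rangle$ be $u_k$ with its $\Box$-coordinates replaced by $g$, and let $W_k=\{g\mid u_k\langle g\rangle\in Z_k\}$.

For $a<k\le b$ we have $\delta_k(u_k\langle g\rangle)\le\delta_k(u_k)=u_{k-1}$. Moreover, $\delta_k$ never raises a $\Box$-coordinate, because the corresponding $\beta_t$ is false. Hence $\delta_k(u_k\langle g\rangle)\le u_{k-1}\langle g\rangle$. Since $Z_{k-1}$ is downward closed, $W_{k-1}\subseteq W_k$. So $W_k$ changes at most $2^m$ times.

*Shortening.* These changes divide $[a..b-d]$ into at most $(m+2)2^m+1$ intervals. Suppose that one of them has more than $4^{n(d+1)}$ points. It then contains $j<j'$ such that $j+s$ and $j'+s$ have the same type for all $s\in[0..d]$. In particular, $u_j=u_{j'}$.

Delete the points $j+1,\dots,j'$ to obtain $\mathbf T'$. By Lemma 6, all remaining points keep their types, so $\mathbf T'$ is an $\mathrm{LTL}_f$-model of $P$. We verify the condition of Lemma 1. It holds on $[0..j+d]$, where $\mathbf T$ and $\mathbf T'$ have the same types.

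Every other point of $\mathbf T'$ comes from a point $i>j'+d$ of $\mathbf T$. Let $L$ be a loop meeting $T_i$. A violation by $\mathbf M^{i,L}$ within $[j'+1..i]$ carries over to $\mathbf T'$, because the types there are unchanged. If there is none, then $v=v_{j'}^{i,L}$ belongs to $Z_{j'}$. In $\mathbf T'$, the corresponding deletion of $L$ produces the vector $v$ at $j$, and $Z_j$ is the same in both traces. By (3), it suffices to show that $v\in Z_j$.

- Let $i>b$. The vectors $v_j^{i,L}$ and $v$ have the same $\Diamond$- and $\Box$-coordinates by the choice of the interval, and the same next-coordinates by (a). The truth value of $v_k^{i,L}\in Z_k$ is also constant on the interval. So $v=v_j^{i,L}\in Z_j$.
- Let $i\le b$. By (a) and (b), the $\Diamond$-coordinates of $v$ lie between those of $u_i$ and those of $u_{j'}$, which coincide. With (a), this gives $v=u_{j'}\langle g\rangle=u_j\langle g\rangle$ for some $g$. Since $g\in W_{j'}=W_j$, we get $v\in Z_j$.

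Thus $\mathbf T'$ is a shorter TS-model, which is impossible. We conclude that
$$\lambda\le(m+1)\big(d+((m+2)2^m+1)\,4^{n(d+1)}\big).\qquad∎$$

**Proof of Theorem 4.** *Upper bounds.* Whether a sequence of sets of formulas is the sequence of types of a trace can be checked locally. One checks the Boolean connectives and unfoldings at each point, equivalence (1) and its mirror image between neighbours, and the values of shifts at the two ends. The same method decides $\mathrm{LTL}_f$ satisfiability in space polynomial in the size of a formula.

The formula of Theorem 1 is computable in exponential time, which gives ExpSpace in general. Theorem 2(2) gives PSpace for tight programs with $O\subseteq\{\bigcirc,\widehat\bigcirc,\Diamond\}$. For item 1, guess the types of an $\mathrm{LTL}_f$-model one at a time and keep the last $d+1$. They determine $\mathit{Near}(L)$, which can be tested in polynomial space for each loop meeting the current state. For item 2, guess a trace within the bound of Lemma 5 and test it by Lemma 1 in exponential time.

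*Lower bounds.* We use two immediate facts. Adding a constraint or final constraint discards exactly the TS-models that violate it. The TS-models of a union of programs over disjoint alphabets are the pointwise unions of their TS-models of equal length. Also, choices and constraints add no edges to the dependency graph.

*PSpace.* Choices and one final constraint express that a given past formula holds at the end of some trace. This is the mirror image of $\mathrm{LTL}_f$ satisfiability, which is PSpace-hard [9].

*NExpTime.* Succinct satisfiability is NExpTime-hard [21]. We use it in the following form. Given a circuit $C(c,y,b)$, with $c,y\in\{0,1\}^h$ and $b\in\{0,1\}$, decide whether there is an $f:\{0,1\}^h\to\{0,1\}$ such that every $c$ has a $y$ with $C(c,y,f(y))=1$. Here $C$ says that setting variable $y$ to $b$ satisfies clause $c$.

If $\Diamond$ is used, start from $\mathit{Cov}_h$ and read keys as values of $c$.

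If $\Box$ is used, start from $\mathit{Mem}^\Box_{2h}$. Constrain each key to have the form $\{t\mid c_t=1\}\cup\{h+t\mid c_t=0\}$, so that inclusion of keys means equality. Require the last point to be a read with $c=2^h-1$, and every read with $c>0$ to follow directly a read with value $c-1$.

In both cases, every value of $c$ is written in every TS-model. Add choices for the bits of $y$, for $b$ and for the gates of $C$. Add constraints saying that

- the gates have their correct values, and the output is 1 at every write;
- from each point to the next, either $y$ increases or both $y$ and $b$ stay the same.

These constraints have polynomial length. In a TS-model, each value of $y$ occurs with at most one $b$, and any $f$ extending this partial map is a solution. Conversely, given a solution $f$, choose a witness $y$ for each $c$. Write all values of $c$ in nondecreasing order of their witnesses, with $b=f(y)$. Keeping $y$ and $b$ fixed, append either an idle state including $Q$ or the $2^h$ reads. By Lemma 4 or Lemma 3, the result is a TS-model. The program for $\Box$ is tight.

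*ExpSpace.* The following problem is ExpSpace-hard [12]. We are given tiles, horizontal and vertical compatibility relations, a first and a last tile, and $h$ in unary. We ask for a compatible tiling with $2^h$ columns and any positive number of rows that begins and ends with the given tiles.

Let $\odot$ be $\mathsf U$ or $\mathsf R$. Take two disjoint copies of a memory program for $\odot$, numbered 0 and 1. Their keys encode pairs of a column and a tile, with each bit accompanied by its complement as above. Add choices for two markers $\#$ and $\dagger$, a column number, a tile and a parity bit. Past constraints and a final constraint, all of polynomial length, express the following.

- The trace has the form $\#R_0\#R_1\cdots\#R_N\dagger$. Each $R_j$ lists the columns $0,\dots,2^h-1$ in order, with horizontally compatible tiles. The first and last tiles are the given ones. The parity bit is $j\bmod2$ on $\#R_j$.
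- At the marker before $R_j$, copy $j\bmod2$ clears and the other copy is idle. At $\dagger$, both clear.
- At a point of $R_j$ with column $c$ and tile $z$, copy $j\bmod2$ writes $(c,z)$. The other copy is idle if $j=0$. Otherwise it reads some $(c,z')$ such that $z$ may follow $z'$ vertically.

For a read in $R_j$, the writes to that copy since its last clear are exactly those of $R_{j-1}$. By Lemma 3, stability therefore says that each $z'$ is the tile in the same column of the previous row. So this tight program has a TS-model iff a tiling exists. ∎

**Proof of Theorem 5.** For $\lambda\ge2$, the trace
$$\mathbf T^\lambda=\{e,g,p,q\}\cdot\{g,p,q\}^{\lambda-2}\cdot\{f,p,q\}$$
is an $\mathrm{LTL}_f$-model of $P_2\cup\{r\}$. In any model $\langle\mathbf H,\mathbf T^\lambda\rangle$, the trace $\mathbf H$ agrees with $\mathbf T^\lambda$ on $e,f,g$ and contains $p$ at all even points.

If $\lambda$ is odd, the last point is even, so $\mathbf H$ contains $q$ there. Each of the eight rules then forces $q\in H_0$. It follows that $q$ and $p$ hold everywhere, so $\mathbf T^\lambda$ is stable.

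If $\lambda$ is even, delete $q$ everywhere and $p$ at all odd points. The resulting HT-trace satisfies $P_2$ and nowhere satisfies the body of $r$. So $\mathbf T^\lambda$ is not stable.

The models of an $\mathrm{LTL}_f$ formula form a first-order definable language, and such languages are noncounting [20]: membership of $xy^jz$ does not depend on $j$ once $j$ is large enough. The traces $\mathbf T^\lambda$ show that the TS-models lack this property. ∎
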